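# Modeling the Follower Is Necessary in Strongly Convex and Smooth Stackelberg Games with Inexact Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader can solve a strongly convex and smooth Stackelberg game from inexact best responses without modeling the follower, provided that the response error shrinks with the dimension $n$. We show that no algorithm can remove this proviso. We measure the leader's model by the number of bits that she keeps between rounds. For any fixed response error, a randomized leader with $n^{2-\alpha}$ bits needs $2^{n^{\Omega(\alpha)}}$ rounds to improve appreciably on a trivial action. This holds in games whose regularity constants are all absolute. A leader who stores a linear model of the follower in $O(n^2\log n)$ bits solves the same games in $O(n)$ rounds, up to the accuracy of the responses. Thus, up to logarithmic factors, an efficient leader needs as much memory as the follower's entire Jacobian. The same separation holds for solving an orthogonal linear system from inexact matrix-vector products.

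## I. Introduction

In a Stackelberg game, a leader chooses an action and a follower reacts by minimizing his own cost. Gradient methods for the leader, such as [2], use derivatives of the follower's cost. When this cost is unknown, the leader can either fit a model to the follower's responses or use each response once and discard it. The second approach is simpler and scales better, and it has been developed in several settings [1], [3], [4].

Our starting point is the work of Li and Han [1]. Their follower may return any action within distance $\varepsilon$ of his best response, and he need not answer the same action in the same way twice. They prove that a finite-difference method, which can be run with a few vectors of storage, converges linearly to a neighborhood of the solution. With coordinate differences in dimension $n$, however, their convergence condition requires $\varepsilon=O(1/n)$ when the other constants are fixed. A boundedly rational follower has no reason to become more precise as $n$ grows. We ask whether a better model-free algorithm could tolerate a fixed $\varepsilon$.

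Existing lower bounds do not answer this question. Those for adversarially perturbed function values [5], [6] concern scalar feedback and hold regardless of memory, so they do not distinguish the two approaches. Tradeoffs between memory and queries in convex optimization began with Marsden et al. [7] and were strengthened in [8]–[10]. These tradeoffs are polynomial. For feasibility problems, Blanchard [11] obtained bounds that are polynomial in the inverse accuracy, and Yu and Blanchard [12] obtained exponential tradeoffs at high accuracy. The problems in [7]–[12] are all easy at constant accuracy, where gradient descent suffices. Raz [13] proved that learning parities takes quadratic memory or exponentially many samples, but his learner cannot choose the samples.

A linear follower supplies products with a matrix but not with its transpose. Dereziński, Epperly, and Meyer [14] proved that solving an orthogonal linear system takes $\Omega(n)$ such products; see also [15]. With exact products, linear storage is enough [16]. The Faber–Manteuffel theorem [17] excludes short recurrences for general matrices, but only within a class of Krylov methods.

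*Contribution.* We give a family of games that satisfy the regularity assumptions of [1] with absolute constants, and we prove the following.

1. A randomized leader with $S\ge n$ bits of memory cannot reduce her initial optimality gap by more than a fraction $\varepsilon^2$ in $T$ rounds unless
$$S=\Omega\left(n^2\Big(\frac{\varepsilon}{\log n\,\log T}\Big)^{16}\right).$$
This holds for a uniformly random game in the family, against a follower who sees only the leader's actions (Theorem 1).
2. For any fixed $\varepsilon\le 2^{-10}$, a deterministic leader with $O(n^2\log n)$ bits reaches the gap $72\varepsilon^2$ in $O(n)$ rounds. Her method also applies to a class of nonlinear followers (Theorem 2).

To our knowledge, this is the first superpolynomial tradeoff between memory and queries for a well-conditioned convex problem, or a well-conditioned linear system, at constant accuracy.

Several ingredients have precedents. Cyclic shifts are the classical hard instance for GMRES [18]. Charging well-aligned queries to the memory comes from [7], and nested levels that are reset periodically come from [11]. In [11], the tolerance shrinks geometrically with the depth, which is why high accuracy is needed. Our main new step, Proposition 3, lets all levels work at the same tolerance.

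## II. Background: Stackelberg Games

The leader plays $x\in\mathbb R^n$ and the follower plays $y\in\mathbb R^m$. Their costs are $f_1$ and $f_2$. The leader knows only $f_1$, and she wants to minimize
$$f(x)=f_1(x,r(x)),\qquad r(x)=\arg\min_y f_2(x,y).$$
We write $x^\star$ for the minimizer, $f^\star=f(x^\star)$, and $D_i$ for the derivative in the $i$th argument. The following conditions are those of [1].

**Assumption 1.** The maps $D_1f_1(x,\cdot)$ and $D_2f_1(x,\cdot)$ are Lipschitz, uniformly in $x$.

**Assumption 2.** The Jacobian $Dr$ has norm at most $R_1$ and is $R_2$-Lipschitz.

**Assumption 3.** The function $f$ is $\mu_f$-strongly convex and $L_f$-smooth.

**Assumption 4** (Bounded sensitivity). For all $x$, $\|D_2f_1(x,r(x))\|\le\kappa\|\nabla f(x)\|$.

**Definition 1.** A follower is *$\varepsilon$-inexact* if in every round $t$ he answers the action $x_t$ with some $y_t$ such that $\|y_t-r(x_t)\|\le\varepsilon$. His choice may depend on earlier rounds.

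We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms have base two. For a subspace $\mathcal E$, the orthogonal projection onto it is $P_{\mathcal E}$, and $\mathcal E\ominus\mathcal E'$ is the orthogonal complement of $\mathcal E'$ in $\mathcal E$.

## III. Proposed Framework

Section III-A says what it means to limit the leader's model. Section III-B defines the games, and Section III-C constructs the follower used in the lower bound.

### A. Leaders with Bounded Memory

**Definition 2.** A *leader with $S$ bits* has a state $s_t\in\{0,1\}^S$, where $s_0$ is fixed. In round $t=1,\dots,T$ she plays and updates according to
$$x_t=X_t(s_{t-1},\omega),\qquad s_t=\Phi_t(s_{t-1},y_t,\omega).$$
Here $X_t$ and $\Phi_t$ are arbitrary measurable maps, and $\omega$ is private randomness, independent of the game and the follower. Her final answer counts as her last action.

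Computation within a round, the round number, the randomness, and knowledge of $f_1$ are all free. Only what she retains from the responses is charged. When $m=n$, a few vectors take about $n$ numbers and a linear model of the follower takes $n^2$.

### B. A Family of Well-Conditioned Games

Against a globally linear follower, the leader could make the error negligible by playing huge actions. We therefore let the response saturate.

Fix a smooth function $\phi:[0,\infty)\to[0,2]$ with $0\le\phi'\le1$, such that $\phi(s)=s$ for $s\le1$ and $\phi$ is constant for $s\ge2$. Put
$$\pi(x)=\rho\,\phi(\|x\|/\rho)\,\frac{x}{\|x\|},\qquad \pi(0)=0.$$
Then $\pi(x)=x$ for $\|x\|\le\rho$, $\|\pi(x)\|\le\min\{\|x\|,2\rho\}$, and $\|D\pi\|\le1$. The second derivative of $\pi$ is $O(1/\rho)$, independently of $n$. We fix an absolute constant $\rho\ge3$ for which $D\pi$ is $\frac12$-Lipschitz.

Let $m=n$ and fix a unit vector $b$. For an orthogonal matrix $A$, the game $\mathcal G_A$ has the costs
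$$f_1(x,y)=\tfrac12\|y-b\|^2+\tfrac12\big(\|x\|^2-\|\pi(x)\|^2\big),\qquad f_2(x,y)=\tfrac12\|y-A\pi(x)\|^2 .$$
The leader wants to steer the follower to $b$, and only $A$ is unknown to her.

**Proposition 1.** *The game $\mathcal G_A$ satisfies Assumption 1 with constant $1$, and Assumptions 2–4 with $R_1=1$, $R_2=\mu_f=\frac12$, $L_f=\frac32$, and $\kappa=2$. Moreover, $x^\star=A^\top b$, $f^\star=0$, and $f(0)=\frac12$.*

*Proof.* Assumptions 1 and 2 follow from the form of $f_1$ and from $r=A\pi$. Expanding the square gives
$$f(x)=\tfrac12\|x\|^2-\langle A^\top b,\pi(x)\rangle+\tfrac12 .\tag{1}$$
Hence $\frac12I\preceq\nabla^2f\preceq\frac32I$, and $f(x)=\frac12\|x-A^\top b\|^2$ for $\|x\|\le\rho$. Finally,
$$\|D_2f_1(x,r(x))\|=\|\pi(x)-\pi(x^\star)\|\le\|x-x^\star\|\le2\|\nabla f(x)\|.\qquad\blacksquare$$

### C. Computing an Inexact Best Response

The follower hides $x^\star$ at the end of a chain of orthonormal vectors, and he passes each action through a stack of levels. When a level meets a new direction, it adds a small decoy vector to its answer. The matrix $A$ moves the decoys around long cycles, where they accumulate and dilute the component along the chain. As a result, a level passes on only half as many new directions as it can accept. The next level can therefore run twice as long before it must be reset.

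*Parameters.* Until the end of Section IV, assume that $n,T\ge2$, $0<\varepsilon<1$, and
$$n\le S\le c\,n^2\Big(\frac{\varepsilon}{\log n\,\log T}\Big)^{16},\tag{2}$$
where $c>0$ is a sufficiently small absolute constant. Set
$$L=\lceil\log T\rceil,\qquad \ell=1+\lceil\log n\rceil,\qquad \eta=\frac{\varepsilon}{2\rho},$$
$$\tau=\frac{\eta}{16\sqrt L},\qquad \beta=\frac{\eta}{22L\ell},\qquad \theta=\frac{\beta^2}{24\ell},$$
$$p=\Big\lceil\frac{16S}{\tau^2n}\Big\rceil,\qquad h=\Big\lceil\frac{20}{\beta^2\theta^2}\Big\rceil,\qquad K=h(p+1),$$
and $k=L+K+2+2KL(h+1)$. Since $k=O(Lh^2p)$ and $h=O(\ell^2/\beta^6)$,
$$\frac{Lk}{\tau^2n}=O\Big(\frac{L^2h^2S}{\tau^4n^2}\Big)=O\Big(\frac{S}{\beta^{16}n^2}\Big)=O(c).\tag{3}$$
In particular, $K\le k\le n/2$. Since $S\ge n$, the last estimate also gives $\tau\ge\beta\ge n^{-1/16}$.

*The matrix.* Split $\mathbb R^k$ orthogonally into the lines spanned by unit vectors $e_1,\dots,e_{L+K+2}$ and subspaces $\mathcal J_{j,s}$ of dimension $2K$, where $1\le j\le L$ and $0\le s\le h$. Write $e_*=e_{L+K+2}$ and $\mathcal J_j=\bigoplus_s\mathcal J_{j,s}$. Fix an orthogonal matrix $M$ that acts by the cycles
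$$e_1\mapsto e_2\mapsto\cdots\mapsto e_*\mapsto e_1,\qquad \mathcal J_{j,0}\to\mathcal J_{j,1}\to\cdots\to\mathcal J_{j,h}\to\mathcal J_{j,0}.$$

Draw $V\in\mathbb R^{n\times k}$ uniformly among matrices with orthonormal columns. Then draw $\Theta$ uniformly among orthogonal matrices with $\Theta Ve_1=b$, and put
$$A=\Theta\big(I+V(M-I)V^\top\big).\tag{4}$$
This matrix is orthogonal, and $x^\star=Ve_*$.

Given $V$, the matrix $A$ is uniform among orthogonal matrices that send $Ve_*$ to $b$. Since $Ve_*$ is uniform on the sphere, $A$ is Haar distributed. We may thus think of $A$ as drawn first, after which the follower draws $(\Theta,V)$ from their conditional law. Given $\Theta$, the matrix $V$ is uniform subject to $Ve_1=\Theta^\top b$.

*Nets.* For each subspace $\mathcal E\subseteq\mathbb R^k$, fix an ordered $\frac12$-net $\mathcal N(\mathcal E)$ of its unit sphere with at most $5^{\dim\mathcal E}$ points. The net of $\{0\}$ is empty. If a linear map has norm at most $\gamma$ at every point of $\mathcal N(\mathcal E)$, its operator norm on $\mathcal E$ is at most $2\gamma$. Every search below takes the first net point that qualifies.

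*Levels.* For $1\le j\le L+1$, let
$$\mathcal H_j=\operatorname{span}(e_j,\dots,e_*)\oplus\bigoplus_{i=j}^L\mathcal J_i .$$
Level $j$ stores an orthonormal list $q_1,\dots,q_d$ with span $\mathcal Q_j$, a linear isometry $F_j$ defined on $\mathcal Q_j$, a list of decoys, and a list of vectors called *seeds*. Define
$$\mathcal C_j=\operatorname{span}(e_j,\text{ seeds of level }j)+F_j\mathcal Q_j,\qquad \mathcal D_j=\mathcal H_j^\perp+\mathcal C_j,$$
and $\mathcal D_{L+2}=\mathbb R^k$. A *reset* empties all the lists of a level.

*Calls.* A *call* to level $j$ takes a vector $q\in\mathcal N(\mathcal C_j\ominus\mathcal Q_j)$, defines $F_jq$, and then appends $q$ to the list. At level $L+1$ it sets $F_{L+1}q=Mq$. At level $j\le L$, suppose that the list is $q_1,\dots,q_{d-1}$ and write $q_d=q$. The call has three steps.

- **(a)** While some $v\in\mathcal N(\mathcal C_{j+1}\ominus\mathcal Q_{j+1})$ satisfies $\sum_{i\le d}\langle v,q_i\rangle^2>\theta^2$, call level $j+1$ with $v$.
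- **(b)** Choose a unit decoy $\xi_d\in\mathcal J_{j,0}$ orthogonal to the earlier decoys $\xi_1,\dots,\xi_{d-1}$ and to $Mq_1,\dots,Mq_d$, as a fixed function of these vectors.
- **(c)** With $u_d=P_{\mathcal H_{j+1}}q_d$ and $z_d=P_{\mathcal Q_{j+1}}q_d$, form
$$w_d=M(q_d-u_d)+F_{j+1}z_d+\beta\xi_d .\tag{5}$$
Orthogonalize $w_d$ against $F_jq_1,\dots,F_jq_{d-1}$ and normalize. The result is $F_jq_d$.

Step (a) resembles online principal component analysis [19]. The decoys imitate, in finite dimension, Schäffer's dilation of a contraction by a shift [20].

*Rounds.* In round $t$, let $\bar x_t=x_t/\|x_t\|$, with $\bar x_t=0$ if $x_t=0$, and let $a=V^\top\bar x_t$. The follower proceeds as follows.

1. Reset every level $j$ for which $2^{j-1}$ divides $t-1$.
2. For $j=L+1,L,\dots,1$ in this order: while some $v\in\mathcal N(\mathcal D_{j+1}\ominus\mathcal D_j)$ satisfies $|\langle v,a\rangle|>\tau$, add $v$ as a seed of level $j$.
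3. While some $v\in\mathcal N(\mathcal C_1\ominus\mathcal Q_1)$ satisfies $|\langle v,a\rangle|>\tau$, call level $1$ with $v$.
4. Answer $y_t=\|\pi(x_t)\|\,\bar y_t$, where
$$\bar y_t=\Theta\big(\bar x_t+V(F_1-I)P_{\mathcal Q_1}a\big).\tag{6}$$

A *window* of level $j$ is the block of at most $2^{j-1}$ rounds from one reset of that level to the next. Level $L+1$ has a single window.

The follower *gives up* if he is about to do any of the following:

- add a seed at level $L+1$;
- add a $(p+1)$th seed to a level within one of its windows;
- start a $(K+1)$th call to a level within one of its windows.

In that round and all later rounds, he uses the exact answer $\bar y_t=A\bar x_t$.

## IV. Main Results

Section IV-A shows that the follower is $\varepsilon$-inexact. Section IV-B shows that he never gives up because of calls. Section IV-C, the only place where the leader's memory enters, shows that he is unlikely to give up because of seeds. Section IV-D deduces the lower bound.

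### A. Upper Bounding the Error of the Response

We need two forms of the logarithmic bound on triangular truncation [21], [22]. We include their short proofs.

**Lemma 1.** *Let $d\le n$.*

*(i) Let $\mathcal E_1\supseteq\dots\supseteq\mathcal E_d$ be subspaces with $\|P_{\mathcal E_i}[u_1,\dots,u_i]\|\le\gamma$ for all $i$. Then $\|[P_{\mathcal E_1}u_1,\dots,P_{\mathcal E_d}u_d]\|\le\ell\gamma$.*

*(ii) Let $W$ have $d$ columns and satisfy $\|W^\top W-I\|\le\gamma\le\frac12$. Then its Gram–Schmidt orthonormalization $Y$ satisfies $\|Y-W\|\le3\ell\gamma$.*

*Proof.* (i) We prove the bound $(1+\lceil\log d\rceil)\gamma$ by induction. The case $d=1$ is the hypothesis. Split the matrix as $[X_1,X_2]$ after column $i=\lceil d/2\rceil$, and let $P=P_{\mathcal E_i}$. Then $PX_1=P[u_1,\dots,u_i]$ has norm at most $\gamma$. The two blocks of the remainder $[(I-P)X_1,X_2]$ have orthogonal ranges, so its norm is at most $\max\{\|X_1\|,\|X_2\|\}$. The induction hypothesis applies to both $X_1$ and $X_2$.

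(ii) By (i) with coordinate subspaces, taking the strictly lower or strictly upper triangular part of a $d\times d$ matrix multiplies its norm by at most $\ell$. Write $W=YR$, where $R$ is upper triangular with positive diagonal. The matrix
$$R-R^{-\top}=R^{-\top}(W^\top W-I)$$
has norm at most $\sqrt2\gamma$ and has the same strictly upper triangular part as $R$. The diagonal entries of $R$ are its eigenvalues, so they lie in $[\sqrt{1-\gamma},\sqrt{1+\gamma}]$. Thus $\|W-Y\|=\|R-I\|\le(\sqrt2\ell+1)\gamma$. $\blacksquare$

**Proposition 2.** *The procedure is well defined. Until the follower gives up, the following hold for every level $j$, whichever net points are added as seeds:*
$$\mathcal Q_j\subseteq\mathcal C_j\subseteq\mathcal H_j,\qquad F_j\mathcal Q_j\perp e_j,\qquad \mathcal D_j\subseteq\mathcal D_{j+1},\tag{7}$$
$$\|(F_j-M)P_{\mathcal Q_j}\|\le\epsilon_j:=11(L+1-j)\ell\beta ,\tag{8}$$
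*and $e_*\perp\mathcal D_{L+1}$. Moreover, Steps 1–4 give $\|\bar y_t-A\bar x_t\|\le\eta$, so the follower is $\varepsilon$-inexact.*

*Proof.* The limits on calls and seeds make every loop finite. Step (b) imposes at most $2K-1$ linear conditions in a space of dimension $2K$, so a decoy exists.

Level $L+1$ has no seeds. After $d\le K$ calls,
$$\mathcal Q_{L+1}=\operatorname{span}(e_{L+1},\dots,e_{L+d}),\qquad \mathcal C_{L+1}=\operatorname{span}(e_{L+1},\dots,e_{L+d+1}).$$
This proves all the claims about that level.

For $j\le L$, we use induction over resets, seeds, and completed calls. The last inclusion in (7) says that $P_{\mathcal H_{j+1}}\mathcal C_j\subseteq\mathcal C_{j+1}$. Resets preserve (7), because level $j$ is reset whenever level $j+1$ is. A seed preserves (7), because it lies in $\mathcal D_{j+1}\cap\mathcal H_j$. In (5),
$$M(q_d-u_d)+\beta\xi_d\in\mathbb Re_{j+1}\oplus\mathcal J_j,\qquad F_{j+1}z_d\in\mathcal C_{j+1}\ominus\mathbb Re_{j+1}.\tag{9}$$
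Hence a call also preserves (7), provided that the normalization in (c) is possible.

Consider step (c) of the $d$th call in a window of level $j$. Let $Q,U,Z,\Xi,W$ be the matrices with columns $q_i,u_i,z_i,\xi_i,w_i$ for $i\le d$. Level $j+1$ is not reset inside this window, so $\mathcal Q_{j+1}$ only grows and $F_{j+1}$ is only extended.

Let $\mathcal E_i$ be the value of $\mathcal Q_{j+1}^\perp$ at the end of step (a) of the $i$th call. At that time $u_1,\dots,u_i\in\mathcal C_{j+1}$, so the stopping rule gives $\|P_{\mathcal E_i}[u_1,\dots,u_i]\|\le2\theta$. Since $u_i-z_i=P_{\mathcal E_i}u_i$ and $\|U\|\le1$, Lemma 1(i) yields
$$\|U-Z\|\le2\ell\theta=\frac{\beta^2}{12},\qquad \|Z^\top Z-U^\top U\|\le\frac{\beta^2}{4}.\tag{10}$$

The two spaces in (9) are orthogonal, and $MU$ is orthogonal to $\mathcal J_j$. With $N=\Xi^\top MQ$, we therefore have
$$\Gamma:=W^\top W=(1+\beta^2)I+\beta(N+N^\top)+(Z^\top Z-U^\top U).\tag{11}$$
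Thus $\|\Gamma-I\|\le3\beta\le\frac12$. The columns of $W$ are independent, so (c) is well defined, and Lemma 1(ii) gives $\|F_jQ-W\|\le9\ell\beta$. Also,
$$W-MQ=(F_{j+1}-M)Z+M(Z-U)+\beta\Xi .$$
By (10) and $\epsilon_{j+1}\le1$, this matrix has norm at most $\epsilon_{j+1}+2\beta$. Adding the two bounds proves (8).

Finally, consider a round. After Step 2, the projection of $a$ onto each of the $L+1$ spaces $\mathcal D_{j+1}\ominus\mathcal D_j$ has norm at most $2\tau$. Since $\mathcal D_1=\mathcal C_1$, we get $\|a-P_{\mathcal C_1}a\|^2\le4(L+1)\tau^2$. Step 3 only enlarges $\mathcal C_1$, and it ends with $\|P_{\mathcal C_1\ominus\mathcal Q_1}a\|\le2\tau$. Hence $\|a-P_{\mathcal Q_1}a\|^2\le12L\tau^2$. By (4) and (6),
$$\|\bar y_t-A\bar x_t\|\le\epsilon_1+2\|a-P_{\mathcal Q_1}a\|\le\frac\eta2+2\sqrt{12L}\,\tau\le\eta .$$
Multiplying by $\|\pi(x_t)\|\le2\rho$ gives $\|y_t-r(x_t)\|\le\varepsilon$. $\blacksquare$

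### B. Bounded Number of Calls

Both $\mathcal Q_j$ and $F_j\mathcal Q_j$ have codimension at most $p+1$ in $\mathcal C_j$. Thus $\mathcal Q_j$ is almost invariant under $F_j$. The next proposition shows that the decoys keep such a subspace away from the higher levels.

**Proposition 3.** *For $j\le L$, at every moment until the follower gives up,*
$$\operatorname{tr}\big(P_{\mathcal H_{j+1}}P_{\mathcal C_j}\big)\le\frac{9(p+1)}{\beta^2}.\tag{12}$$
*The follower never gives up because of the limit on calls.*

*Proof.* Use the matrices from the preceding proof for the $d\le K$ completed calls of the current window. If $d=0$, then $\dim\mathcal C_j\le p+1$ and (12) is clear.

Let $\Lambda$ act as multiplication by $s/h$ on $\mathcal J_{j,s}$ and as the identity on $\mathcal J_j^\perp$. Then $P_{\mathcal H_{j+1}}\preceq\Lambda\preceq I$. Put
$$\psi=\operatorname{tr}(\Lambda P_{F_j\mathcal Q_j}),\qquad \nu=\|P_{\mathcal J_{j,h}}Q\|_F^2 .$$
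The codimension bound gives
$$\operatorname{tr}(\Lambda P_{\mathcal Q_j})\le\operatorname{tr}(\Lambda P_{\mathcal C_j})\le\psi+p+1.\tag{13}$$
We estimate $\operatorname{tr}(W^\top\Lambda W)$ from both sides.

For the upper bound, note that $\Lambda$ vanishes on $\mathcal J_{j,0}$ and that $\|z_i\|\le\|u_i\|$. By (5) and (9),
$$\begin{aligned}\langle w_i,\Lambda w_i\rangle&=\langle e_j,q_i\rangle^2+\|z_i\|^2+\sum_{s=0}^{h-1}\frac{s+1}{h}\|P_{\mathcal J_{j,s}}q_i\|^2\\&\le\langle q_i,\Lambda q_i\rangle-\|P_{\mathcal J_{j,h}}q_i\|^2+\frac1h .\end{aligned}$$
Summing over $i$ and using (13) and $d/h\le p+1$, we obtain
$$\operatorname{tr}(W^\top\Lambda W)\le\psi-\nu+2(p+1).\tag{14}$$

For the lower bound, take the polar decomposition $W=Y\Gamma^{1/2}$ and put $G=Y^\top\Lambda Y$. The columns of $Y$ are an orthonormal basis of $F_j\mathcal Q_j$. Hence $0\preceq G\preceq I$, $\operatorname{tr}G=\psi$, and $\|G\|_F^2\le\psi$.

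The entries of $N$ are $N_{ii'}=\langle M^\top\xi_i,q_{i'}\rangle$, and the vectors $M^\top\xi_i$ are orthonormal in $\mathcal J_{j,h}$. Thus $\|N\|_F^2\le\nu$. By step (b), $N$ is strictly upper triangular, so
$$\|N+N^\top\|_F^2=2\|N\|_F^2\le2\nu .$$
Now (10), (11), and the Cauchy–Schwarz inequality give
$$\begin{aligned}\operatorname{tr}(W^\top\Lambda W)=\operatorname{tr}(G\Gamma)&\ge\Big(1+\frac{3\beta^2}{4}\Big)\psi-\beta\sqrt{2\psi\nu}\\&\ge\Big(1+\frac{\beta^2}{4}\Big)\psi-\nu .\end{aligned}\tag{15}$$
The last step uses $\beta\sqrt{2\psi\nu}\le\beta^2\psi/2+\nu$. The term $\nu$ cancels between (14) and (15), which leaves $\psi\le8(p+1)/\beta^2$. Together with (13), this proves (12).

It remains to count calls. Consider the vectors $v$ with which level $j$ calls, or attempts to call, level $j+1$ during one window of level $j$. They are orthonormal and lie in $\mathcal H_{j+1}$. Each satisfies $\|P_{\mathcal C_j}v\|>\theta$ when it is selected, and $\mathcal C_j$ only grows during the window. By (12), their number is at most
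$$\frac{9(p+1)}{\beta^2\theta^2}\le\frac K2 .$$
A window of level $j+1$ consists of at most two windows of level $j$, so it contains at most $K$ attempted calls.

A window of level $1$ is a single round. Its calls use orthonormal vectors with $|\langle v,a\rangle|>\tau$, and $\|a\|\le1$. There are at most $\tau^{-2}\le K$ of them. $\blacksquare$

### C. Bounded Number of Seeds

A seed of level $j$ arises when the leader's action correlates with a part of $V$ that has not been used in the current window. She must have remembered that part, or have stored it in the follower's state through her earlier actions. The nets limit the second possibility. By the *follower's state* we mean the contents of all levels, which do not include $\Theta$ or $V$.

**Lemma 2.** *Over all $V$ and all action sequences, at most $2^{O(Lpk)}$ states of the follower occur between rounds before he gives up.*

*Proof.* An *event* is the addition of a seed or the completion of a call. Call it *live* if its level has not been reset since. List the live events in chronological order. For each, record its level, its type, and the index of its vector in the relevant net.

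This list determines the state. Indeed, consider a live event of level $j$. No level $i\ge j$ has been reset since that event. Hence the contents of levels $j$ and $j+1$ just before it were produced by earlier events of the list, and they are known by induction. These contents and the recorded index determine the effect of the event. For a call, we use here that step (a) does not change level $j$.

There are at most $(L+1)(K+p)$ live events, so their levels and types can be recorded in $O(LK\log(2L))$ bits. There are at most $(L+1)K$ live calls, and each index takes $O(p)$ bits because $\dim(\mathcal C_j\ominus\mathcal Q_j)\le p+1$. There are at most $Lp$ live seeds, and each index takes $O(k)$ bits. Since $LK\le k$, the total is $O(Lpk)$. $\blacksquare$

We use two standard facts.

- If the images under $V$ of adaptively chosen vectors are revealed one at a time, then $V$ remains uniform among the isometries that agree with what has been revealed. This follows from rotation invariance; see [14, Theorem 3.1].
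- If $u$ is uniform on the unit sphere of a subspace of dimension at least $n/2$ and $\|x\|\le1$, then, by [23, Lemma 2.2],
$$\Pr\big(|\langle u,x\rangle|>\tau\big)\le2e^{-\tau^2n/4}.\tag{16}$$

**Proposition 4.** *Against any leader with $S$ bits, the follower gives up with probability at most $2e^{-\tau^2n/8}$.*

*Proof.* Condition on $\omega$ and $\Theta$. The leader is now deterministic, and $V$ is uniform subject to the value of $Ve_1$. Note that $e_1\in\mathcal D_j$ for every $j$. By Proposition 3, only the limits on seeds need attention.

Suppose that the follower gives up at a level $j\le L$. Then he has already added $p$ seeds of level $j$ in the current window of that level. We describe this by a *certificate*, which consists of:

- the level $j$ and the first round of the window;
- the states of the leader and the follower just before that round;
- the round, level, and net index of every seed of level at least $j$ added in the window, in order, up to the $p$th seed of level $j$.

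The window lies within one window of each higher level, so the last list has at most $Lp$ entries. By Lemma 2 and $\log T\le L\le k$, there are at most $2^{S+O(Lpk)}$ possible certificates.

Fix one certificate, independently of $V$, and define a *simulated run*. Start both players from the recorded states and follow their rules, with one change: in Step 2, at levels $i\ge j$, omit the tests and insert the recorded seeds. Stop after the $p$th seed of level $j$. Abort if the window ends, a limit is exceeded, or a recorded index is invalid. The relations (7) hold in this run by Proposition 2.

The simulated run needs $V$ only on the current space $\mathcal D_j$:

- The remaining tests in Steps 2 and 3 evaluate $\langle Vv,\bar x_t\rangle$ for vectors $v\in\mathcal D_j$.
- The execution of a call and the insertion of a recorded seed do not use $V$.
- The answer (6) uses $V$ only on $\mathcal C_1\subseteq\mathcal D_j$, because $P_{\mathcal Q_1}a=\sum_i\langle Vq_i,\bar x_t\rangle q_i$.

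The space $\mathcal D_j$ only grows during the window, and we reveal $V$ on it as it grows. When a seed $v$ of level $j$ is about to be inserted in round $t$, both $v$ and $\bar x_t$ are determined by what has been revealed. Since $v\perp\mathcal D_j$, the vector $Vv$ is conditionally uniform on the unit sphere of $(V\mathcal D_j)^\perp$. By (16), the probability that the simulated run inserts $p$ seeds of level $j$, each with $|\langle Vv,\bar x_t\rangle|>\tau$, is at most $(2e^{-\tau^2n/4})^p$.

If the actual run produces this certificate, then it agrees with the simulated run up to the stopping time, and that event occurs. A union bound shows that the follower gives up at some level $j\le L$ with probability at most
$$2^{S+O(Lpk)}e^{-p\tau^2n/4}\le e^{-p\tau^2n/8}.$$
Here we used $S\le p\tau^2n/16$ and (3), with $c$ small.

For level $L+1$, simulate from round $1$, where both states are fixed, and omit the test at that level. This run needs $V$ only on $\mathcal D_{L+1}$. It agrees with the actual run until the follower gives up. In each round, the omitted test involves at most $5^k$ vectors orthogonal to $\mathcal D_{L+1}$. By (16) and (3), it ever succeeds with probability at most $2T5^ke^{-\tau^2n/4}\le e^{-\tau^2n/8}$. $\blacksquare$

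### D. Lower Bound for Strongly Convex and Smooth Cost

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n,T\ge2$ and $0<\varepsilon<1$, and suppose that*
$$n\le S\le c\,n^2\Big(\frac{\varepsilon}{\log n\,\log T}\Big)^{16}.$$
*Let $A$ be a Haar-distributed orthogonal matrix. There is an $\varepsilon$-inexact follower for $\mathcal G_A$ such that, for every randomized leader with $S$ bits, with probability at least $1-e^{-\sqrt n}$,*
$$f(x_t)-f^\star\ge(1-\varepsilon^2)\big(f(0)-f^\star\big)\qquad\text{for all }t\le T .$$

*Proof.* Take the follower of Section III-C, who is $\varepsilon$-inexact by Proposition 2. We have $\tau^2n\ge n^{7/8}$ and $n\ge\beta^{-16}\ge22^{16}$. By Proposition 4, he gives up with probability at most $e^{-\sqrt n}$.

Suppose that he does not. In every round, the test at level $L+1$ then finds no seed. Since $e_*\perp\mathcal D_{L+1}$ and $x^\star=Ve_*$,
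$$|\langle\bar x_t,x^\star\rangle|=|\langle a,e_*\rangle|\le2\tau\le\varepsilon .\tag{17}$$
By (1) and $\|\pi(x_t)\|\le\|x_t\|$,
$$f(x_t)\ge\tfrac12\|x_t\|^2-\varepsilon\|x_t\|+\tfrac12\ge\tfrac12(1-\varepsilon^2).$$
Since $f^\star=0$ and $f(0)=\frac12$, this is the claim. $\blacksquare$

One follower works against all leaders, and he sees neither their memory nor their randomness. By averaging, each leader also fails with the stated probability on some fixed game with a deterministic follower.

**Corollary 1.** *Fix $\varepsilon\in(0,\frac12]$ and $\alpha\in(0,1]$. Suppose that a leader halves the initial gap $f(0)-f^\star$ with probability at least $\frac12$ in every game $\mathcal G_A$, against every $\varepsilon$-inexact follower.*

*(i) If she has at most $n^{2-\alpha}$ bits, she needs $2^{\Omega(n^{\alpha/16}/\log n)}$ rounds.*

*(ii) If she uses $n^{O(1)}$ rounds, she needs $\Omega(n^2/\log^{32}n)$ bits.*

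*Proof.* Pad her memory to at least $n$ bits. By Theorem 1, the upper inequality in (2) must fail. Solve it for $T$ or for $S$. $\blacksquare$

The result also has a form that does not mention games.

**Corollary 2.** *Assume (2), and let $A$ be a Haar-distributed orthogonal matrix. There is a history-dependent oracle that answers each query $x$ with a vector $y$ such that $\|y-Ax\|\le\varepsilon\|x\|$, and that has the following property. The output $\hat x$ of any randomized algorithm with $S$ bits and fewer than $T$ queries satisfies $\|A\hat x-b\|^2\ge1-\varepsilon^2$ with probability at least $1-e^{-\sqrt n}$.*

*Proof.* Answer $\|x_t\|\bar y_t$ in Step 4. The proofs above are unaffected. Treat $\hat x$ as the last query, and apply (17) to $\|A\hat x-b\|^2=\|\hat x-x^\star\|^2$. $\blacksquare$

## V. Tightness of the Lower Bound

The games $\mathcal G_A$ become easy if the leader has more memory or the follower is more precise.

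### A. The Effect of Memory

The next theorem uses Broyden's update [24] and its classical Frobenius-norm identity. The model is updated only after a wrong prediction, as in the online-learning view of quasi-Newton methods [25].

**Theorem 2.** *Let $m=n$, let $r$ satisfy Assumption 2, and let $b$ be a known target with $\|r(0)-b\|\le g_0$. Suppose that the smallest singular value of $Dr(x)$ is at least $\sigma$ whenever $\|r(x)-b\|\le g_0$. Regard $R_1,R_2,\sigma,g_0>0$ as known constants, and let*
$$0<\varepsilon\le\min\Big\{\frac12,\ \frac{\sigma^2}{2048R_2}\Big\}.$$
*Against every $\varepsilon$-inexact follower, a deterministic leader with $O(n^2\log n+n\log(1/\varepsilon))$ bits finds $x$ with $\|r(x)-b\|\le12\varepsilon$ in $O(n\log(1/\varepsilon))$ rounds.*

*Proof.* Put $\delta=\sigma/(32R_2)$ and start from $x=0$. In each iteration, the leader plays $x$ and stores a rounded response $y$ with $\|y-r(x)\|\le2\varepsilon$. She stops if $\|b-y\|\le10\varepsilon$. Otherwise she puts $w=(b-y)/\|b-y\|$, sets her model to $B=0$, and repeats the following steps.

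1. Choose a unit vector $u$ such that $Bu$ is a nonnegative multiple of $w$. If $B$ is singular, take $u$ in its kernel. Otherwise normalize $B^{-1}w$.
2. Play $x+\delta u$, receive $y'$, and put $v=(y'-y)/\delta$.
3. If $\|v-Bu\|\le\sigma/4$, leave the loop. Otherwise replace $B$ by $B^+=B+(v-Bu)u^\top$.

She then moves to $x+\lambda u$, where $\lambda=\min\{\delta,\ \sigma\|b-y\|/(4R_1^2)\}$.

Let $J=Dr(x)$ and $g=\|b-r(x)\|$, and assume inductively that $g\le g_0$. Taylor's theorem gives $\|v-Ju\|\le R_2\delta/2+3\varepsilon/\delta\le\sigma/16$. At an update, we thus have $\|(B-J)u\|\ge3\sigma/16$, and
$$\|B^+-J\|_F^2=\|B-J\|_F^2-\|(B-J)u\|^2+\|v-Ju\|^2\le\|B-J\|_F^2-\frac{\sigma^2}{32}.$$
Initially $\|B-J\|_F^2\le nR_1^2$. Rounding $B^+$ to Frobenius accuracy $\sigma^2/(192\sqrt nR_1)$ takes $O(\log n)$ bits per entry and preserves half of the decrease. Hence the loop ends after at most $64nR_1^2/\sigma^2$ updates.

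On leaving the loop, $\|Ju-Bu\|\le5\sigma/16\le\frac5{16}\|Ju\|$, so $\langle Ju,w\rangle\ge0.9\|Ju\|$. The exact direction $w'=(b-r(x))/g$ satisfies $\|w-w'\|\le4\varepsilon/\|b-y\|\le0.4$. Therefore $\langle Ju,w'\rangle\ge\sigma/2$. Using $\frac56g\le\|b-y\|\le\frac54g$, we obtain
$$\|r(x+\lambda u)-b\|\le g-\frac{\lambda\sigma}{2}+\frac{\lambda^2R_1^2}{2g}+\frac{R_2\lambda^2}{2}\le g-\frac{\lambda\sigma}{4}.$$
Rounding the new point to accuracy $\lambda\sigma/(8R_1)$ preserves half of this decrease. Each iteration therefore reduces $g$ by $\Omega(\min\{1,g\})$, and the leader stops after $O(\log(1/\varepsilon))$ iterations.

The step lengths sum to at most $8g_0/\sigma$, so the iterates stay bounded. Since $\lambda=\Omega(\varepsilon)$, the vectors $x$ and $y-b$ fit in $O(n\log(n/\varepsilon))$ bits. The vectors $w$ and $u$ are recomputed from $B$ and $y$ in each round. $\blacksquare$

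In $\mathcal G_A$, the condition $\|r(x)-b\|\le1$ implies $\|x\|\le2$ and $Dr(x)=A$. Theorem 2 thus applies with $\sigma=g_0=1$, and it gives $f(x)-f^\star\le72\varepsilon^2$ whenever $\varepsilon\le2^{-10}$.

For fixed $\varepsilon$, this leader uses $O(n)$ rounds. That order is optimal, since reaching residual $\frac12$ with probability $\frac23$ takes $\lceil n/2\rceil$ products even when they are exact [14, Theorem 1.2]. By Corollary 1, her memory is within a polylogarithmic factor of that of any leader who uses polynomially many rounds.

### B. The Effect of Inexactness

Suppose that the leader plays the $i$th coordinate vector in round $i$ and records $\langle b,y_i\rangle$ to accuracy $\varepsilon$. This number is within $2\varepsilon$ of the $i$th coordinate of $x^\star=A^\top b$. After $n$ rounds she knows $x^\star$ to accuracy $2\varepsilon\sqrt n$, using $O(n\log(1/\varepsilon))$ bits. This is essentially one finite-difference step of [1].

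A leader with $n^{1+o(1)}$ bits therefore succeeds on $\mathcal G_A$ when $\varepsilon$ is a small multiple of $n^{-1/2}$. By Theorem 1, she needs $2^{n^{\Omega(1)}}$ rounds when $\varepsilon=n^{-\gamma}$ for any fixed $0<\gamma<1/16$. Hence the error that she can tolerate decays as a power of $n$, whereas a leader with a full model tolerates a constant error.

## VI. Conclusions

Model-free algorithms for Stackelberg games cannot avoid requiring a follower whose error vanishes with the dimension. At a fixed small error, nearly quadratic memory is necessary and sufficient for solving our well-conditioned games in polynomially many rounds. Any polynomial saving in memory raises the number of rounds from $O(n)$ to $2^{n^{\Omega(1)}}$.

Two questions remain open. We have not optimized the exponent $16$, and the exact error tolerance of a leader with nearly linear memory is unknown. Also, our follower's errors depend on the history of play, as the model of [1] permits. We do not know whether the separation persists when the inexact response is a fixed function of the leader's action.
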